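# Nonconvex Finite Sums with Multi-Output Linear Predictors: Tight Bounds from the Spectrum and Rank of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far known data can speed up the search for a stationary point of $f(X)=\frac1n\sum_i\phi_i(X^\top a_i)$, where $a_i\in\mathbb R^d$ and the losses $\phi_i$ are $1$-smooth and possibly nonconvex. The number of outputs is unrestricted, and cost is measured in first-order queries to the losses. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the data covariance and $\Delta$ the initial gap. We reach $\mathbb E\|\nabla f\|^2\le\epsilon$ with $O(n+\mathcal K\Delta/\epsilon)$ queries, where
$$\mathcal K=\min_k\Big\{n\lambda_{k+1}+\sqrt{n\lambda_1(\lambda_1+\dots+\lambda_k)}\Big\}.$$
This improves the guarantee of PAGE with importance sampling by a factor of up to $n^{1/4}$. For every covariance with $n\ge12d$, we construct a dataset on which no randomized algorithm does better, up to an absolute constant, once $\epsilon$ is small. For every dataset of linearly independent examples, we show that the complexity at small $\epsilon$ is instead $\Theta(\bar L\Delta/\epsilon)$, where $\bar L$ is the mean of $\|a_i\|^2$. The usual factor $\sqrt n$ disappears.

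## 1 Introduction

Our subject is the problem
$$\min_{X\in\mathbb R^{d\times m}}\ f(X):=\frac1n\sum_{i=1}^n\phi_i(X^\top a_i),\tag{1}$$
where the examples $a_i\in\mathbb R^d$ are known and each loss $\phi_i:\mathbb R^m\to\mathbb R$ has a $1$-Lipschitz gradient. Norms are Euclidean or Frobenius. Put $L_i:=\|a_i\|^2$ and
$$H:=\frac1n\sum_i a_ia_i^\top .$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H$, with $\lambda_1>0$ and $\lambda_{d+1}:=0$. Write $\Lambda_k:=\lambda_1+\dots+\lambda_k$, so that $\bar L:=\frac1n\sum_iL_i=\Lambda_d$. Then $f$ is $\lambda_1$-smooth. In this section, a *rate* is the coefficient of $\Delta/\epsilon$ in a query bound, up to a constant.

**Expected smoothness and sparsity.** Qian, Qu and Richtárik [1] analyze nonconvex L-SVRG through an expected smoothness constant $\mathcal L_3$, extending [2, 3]. On (1), their importance sampling gives the rate
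$$n^{2/3}(\lambda_1\bar L^2)^{1/3}+\sqrt n\,\bar L.\tag{2}$$
To take the data into account, they also prove $\mathcal L_3\le n^{-2}\sum_iv_iL_i/p_i$. Here $p_i$ are inclusion probabilities and $v_i$ are the parameters of an expected separable overapproximation (ESO). However, ESO forces $v_i\ge L_i$. By Cauchy–Schwarz, this bound is never below $\bar L^2/\tau$ at expected minibatch size $\tau$, which importance sampling already attains. This raises the question of how much the data can help.

**Faster methods.** SPIDER [4] and PAGE [5] have rate $\sqrt n\,L$ for $L$-smooth components. Tyurin et al. [6] analyze PAGE under general samplings. With probabilities proportional to $L_i$, their weighted smoothness constant on (1) is at most $\sqrt{\lambda_1\bar L}$. This gives the rate
$$\sqrt{n\lambda_1\bar L},\tag{3}$$
the best earlier guarantee for (1) that we know of. Matrix smoothness has also been used to design nonconvex methods with compressed communication [7].

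**Lower bounds.** Carmon et al. [8] settled the case of one smooth function. Finite sums were treated in [4, 9, 10]. Recently, Peng, Tang and Jia [11] proved that the rate $\sqrt n\,L$ is optimal for individually $L$-smooth components, against all randomized algorithms. These bounds use a single smoothness constant and do not distinguish between data spectra.

## 2 Contributions

We give upper and lower bounds for (1) that match up to absolute constants at small $\epsilon$. Throughout, $c$ and $C$ denote positive absolute constants.

### 2.1 Oracle model

A query is a pair $(i,z)\in[n]\times\mathbb R^m$, and its answer is $(\phi_i(z),\nabla\phi_i(z))$. Algorithms may be randomized, may query anywhere, and may perform any computation with the data $A=(a_1,\dots,a_n)$.

**Definition 2.1 (Complexity of a dataset).** Fix $\Delta,\epsilon>0$. Losses are *admissible* if they are $1$-smooth and $f(0)-\inf f\le\Delta$. Let $\mathcal Q(A)$ be the infimum of the numbers $Q$ with the following property. For every $m$, some algorithm makes at most $Q$ queries in expectation and returns $\hat X$ with $\mathbb E\|\nabla f(\hat X)\|^2\le\epsilon$, for all admissible losses.

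As in other dimension-free lower bounds, our hard instances have large $m$. We claim no lower bound for scalar losses.

### 2.2 Complexity rates and sparsity

**General data.** Define
$$\mathcal K:=\min_{1\le k\le d}\Big\{n\lambda_{k+1}+\sqrt{n\lambda_1\Lambda_k}\Big\}.\tag{4}$$
Every dataset satisfies $\mathcal Q(A)\le n+36\mathcal K\Delta/\epsilon$. If $n\ge12d$, then for every $H$ some dataset with covariance $H$ satisfies $\mathcal Q(A)\ge c\mathcal K\Delta/\epsilon-n$. So in this range, (4) is the best rate that can be stated in terms of the covariance. The earlier rate (3) is the choice $k=d$.

**Linearly independent data.** For every linearly independent dataset,
$$c\bar L\Delta/\epsilon-n\ \le\ \mathcal Q(A)\ \le\ n+2\bar L\Delta/\epsilon .$$
The rate is that of gradient descent on a single $\bar L$-smooth function. This case includes overparameterized models with generic data, and data in which each example has a feature of its own.

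**Sparsity.** If $L_i\le L$ and each feature is nonzero in at most $\omega$ examples, the optimal worst-case rate is $\sqrt\omega\,L$.

## 3 General Data

### 3.1 Deflated PAGE

Let $\Pi$ be the orthogonal projector onto $k$ leading eigenvectors of $H$, and let $\Pi^\perp=I-\Pi$. Algorithm 1 runs PAGE [5] in the range of $\Pi$. It moves in the remaining directions only when it computes a full gradient, and then takes a long step. Treating the leading eigenspace separately is a familiar idea in convex least squares [12].

> **Algorithm 1: Deflated PAGE**
>
> **Input:** rank $k$, stepsize $\eta$, probability $p$, minibatch size $\tau$
>
> **Initialize:** $X^0=0$, $G^0=\Pi\nabla f(0)$, $\tilde p_i=\|\Pi a_i\|^2/(n\Lambda_k)$
>
> **for** $t=0,1,2,\dots$
>
> - With probability $p$, set $X^{t+1}=X^t-\frac\eta p\Pi^\perp\nabla f(X^t)$ and $G^{t+1}=\Pi\nabla f(X^{t+1})$.
> - Otherwise, set $X^{t+1}=X^t-\eta G^t$, draw a multiset $S$ of $\tau$ independent indices from $\tilde p$, and set
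> $$G^{t+1}=G^t+\sum_{i\in S}\frac{\Pi a_i}{n\tau\tilde p_i}\Big(\nabla\phi_i\big((X^{t+1})^\top a_i\big)-\nabla\phi_i\big((X^t)^\top a_i\big)\Big)^\top .$$

The analysis uses the Lyapunov function $\Psi^t:=f(X^t)+\frac{\eta}{2p}\|G^t-\Pi\nabla f(X^t)\|^2$. We write $\mathbb E_t$ for expectation conditional on $(X^t,G^t)$.

**Theorem 3.1.** *If $0<p\le\frac12$ and*
$$\frac1\eta\ge\lambda_1+\sqrt{\frac{\lambda_1\Lambda_k}{p\tau}}+\frac{\lambda_{k+1}}p,\tag{5}$$
*then $\mathbb E_t[\Psi^{t+1}]\le\Psi^t-\frac\eta4\|\nabla f(X^t)\|^2$.*

**Corollary 1.** *Let $k$ attain (4), let $1\le\tau\le n$ and $p=\tau/(2n)$, and take equality in (5). After at most $4(\lambda_1+2\mathcal K/\tau)\Delta/\epsilon$ iterations, a uniformly chosen iterate satisfies $\mathbb E\|\nabla f\|^2\le\epsilon$. Each iteration costs at most $3\tau$ queries in expectation. In particular, $\mathcal Q(A)\le n+36\mathcal K\Delta/\epsilon$.*

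The speedup in $\tau$ is therefore linear up to $\min\{n,\mathcal K/\lambda_1\}$, which is at least $\sqrt n$.

### 3.2 Lower bound

**Theorem 3.2.** *Let $H\ne0$ be a positive semidefinite $d\times d$ matrix and let $n\ge12d$. There is a dataset $A$ of $n$ examples with covariance $H$ such that, for all $\Delta,\epsilon>0$,*
$$\mathcal Q(A)\ge c\,\mathcal K\Delta/\epsilon-n.$$

The bounds match as soon as $\mathcal K\Delta/\epsilon\ge Cn$.

**Remark 1.** The rate (4) couples $\lambda_1$ with the smaller eigenvalues, and the hard instance does the same. It alternates between two kinds of motion. A move along the top eigenvector changes every loss gradient by a large amount. These changes hide the next descent direction, which lies along eigenvectors $2,\dots,k$ and takes $\Omega(n)$ queries to assemble. Following that direction unlocks the next move along the top eigenvector.

## 4 Linearly Independent Data

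### 4.1 Sequential balancing

If $a_1,\dots,a_n$ are linearly independent, the predictions $y_i=X^\top a_i$ can be chosen separately. The gradient is $\frac1n\sum_ia_i\nabla\phi_i(y_i)^\top$. Making each $\nabla\phi_i(y_i)$ small is not enough for the optimal rate, because the terms may point the same way. Algorithm 2 chooses each $y_i$ so that the new term is also, on average, not aligned with the sum of the earlier ones.

> **Algorithm 2: Sequential balancing**
>
> **Input:** $\Delta$, $\epsilon$
>
> **Initialize:** $S_0=0\in\mathbb R^{d\times m}$
>
> **for** $i=1,\dots,n$
>
> 1. Set $h=S_{i-1}^\top a_i/L_i$, $K_i=\lceil2L_i\Delta/(n\epsilon)\rceil$ and $z=0$. Draw $J$ uniformly from $[K_i]$.
> 2. Repeat $J$ times: draw $\xi\sim\mathrm{Exp}(1)$, then set $y=z-\xi h$, $g=\nabla\phi_i(y)$ and $z=y-g$.
> 3. Set $y_i=y$ and $S_i=S_{i-1}+a_ig^\top$.
>
> **Output:** any $\hat X$ with $\hat X^\top a_i=y_i$ for all $i$

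Balancing against a running sum is the principle behind herding [13]. The exponentially distributed step is the random scaling of Zhang and Cutkosky [14], who introduced it for nonsmooth optimization.

**Theorem 4.1.** *If the examples are linearly independent and the losses are admissible, Algorithm 2 makes at most $n+2\bar L\Delta/\epsilon$ queries and satisfies $\mathbb E\|\nabla f(\hat X)\|^2\le\epsilon$.*

### 4.2 Lower bound

**Theorem 4.2.** *Let $A$ be any dataset, and let $\omega_i$ be the number of indices $j$ with $a_j=a_i$. Then*
$$\mathcal Q(A)\ge c\,M\Delta/\epsilon-n,\qquad M:=\frac1n\sum_iL_i\sqrt{\omega_i}.$$

Since $M\ge\bar L$, Theorem 4.1 is optimal up to a constant for each independent dataset once $\bar L\Delta/\epsilon\ge Cn$. When all examples are equal, Theorem 4.2 gives the rate $\sqrt n\,L$. That special case is due to [11].

**Remark 2.** An arbitrarily small perturbation of $n$ equal examples in $\mathbb R^n$ can make them independent, and the rate then drops by a factor $\sqrt n$. There is no contradiction. For independent data, the bound on $f(0)-\inf f$ controls the average gap of the separate losses. Also, the output of Algorithm 2 requires a linear solve and may have a very large norm.

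**Remark 3.** Theorem 3.2 needs some restriction on $d$. Take $d=n$ and $H=\operatorname{diag}(1,\frac1n,\dots,\frac1n)$. Then $\mathcal K\ge\sqrt n$, but every dataset with this covariance is independent and has $\bar L\le2$.

## 5 Sparsity and Comparison of Rates

**Corollary 2.** *Let $1\le\omega\le n$ be an integer. Consider datasets, in any dimension, with $L_i\le L$ and with each feature nonzero in at most $\omega$ examples. The supremum of $\mathcal Q(A)$ over them lies between $c\sqrt\omega L\Delta/\epsilon-n$ and $n+36\sqrt\omega L\Delta/\epsilon$.*

**Table 1.** Rates up to constants. The last column is the worst case over the stated class. In the last row it holds for each dataset.

| Data | L-SVRG (2) | PAGE (3) | Optimal |
|---|---|---|---|
| $\lambda_j=j^{-1/2}$, $d=\lfloor n/12\rfloor$ | $n$ | $n^{3/4}$ | $n^{2/3}$ |
| $\lambda_1=1$, other $\lambda_j=n^{-1/2}$, $d=\lfloor n/12\rfloor$ | $n$ | $n^{3/4}$ | $n^{1/2}$ |
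| $L_i\le1$, each feature in at most $\omega$ examples | $\sqrt n+(n\omega)^{1/3}$ | $\sqrt\omega$ | $\sqrt\omega$ |
| independent, $\lambda_1\asymp\bar L\asymp1$ | $n^{2/3}$ | $n^{1/2}$ | $1$ |

The second row shows the largest possible gap between (3) and (4). Indeed, $H$ has rank at most $n$, so $\bar L\le\Lambda_k+n\lambda_{k+1}$. Together with $\sqrt n\lambda_1\le\mathcal K$, this gives $\sqrt{n\lambda_1\bar L}\le2n^{1/4}\mathcal K$.

We leave open the complexity of an individual dataset that has linear dependencies.

# Appendix

## A General Data: Proof of Theorem 3.1

### A.1 Lemmas

Put $\mathcal E^t:=\|G^t-\Pi\nabla f(X^t)\|^2$ and $\mathcal L:=\lambda_1\Lambda_k/\tau$.

**Lemma A.1.** *Conditional on the second branch of Algorithm 1, $\mathbb E_t[\mathcal E^{t+1}]\le\mathcal E^t+\mathcal L\eta^2\|G^t\|^2$.*

*Proof.* Let $V=X^{t+1}-X^t=-\eta G^t$. The increment of $G$ is an unbiased estimate of $\Pi(\nabla f(X^{t+1})-\nabla f(X^t))$. Its variance is at most
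$$\frac1\tau\sum_{i:\tilde p_i>0}\frac{\|\Pi a_i\|^2}{n^2\tilde p_i}\|V^\top a_i\|^2\le\frac{\Lambda_k}\tau\operatorname{tr}(V^\top HV)\le\mathcal L\|V\|^2.\qquad\square$$

### A.2 Proof of Theorem 3.1

Smoothness of the losses gives
$$f(X+V)\le f(X)+\langle\nabla f(X),V\rangle+\tfrac12\operatorname{tr}(V^\top HV).$$
Write $\nabla=\nabla f(X^t)$.

In the first branch, $\mathcal E^{t+1}=0$, and the step lies in a subspace on which $H\preceq\lambda_{k+1}I$. Since $\eta\lambda_{k+1}\le p$,
$$\Psi^{t+1}\le f(X^t)-\frac\eta{2p}\|\Pi^\perp\nabla\|^2.$$

In the second branch, $G^t=\Pi G^t$, so $2\langle\nabla,G^t\rangle=\|\Pi\nabla\|^2+\|G^t\|^2-\mathcal E^t$. By Lemma A.1, the conditional mean of $\Psi^{t+1}$ is at most
$$f(X^t)-\frac\eta2\|\Pi\nabla\|^2+\frac{\eta(1+p)}{2p}\mathcal E^t-\frac\eta2\Big(1-\eta\lambda_1-\frac{\eta^2\mathcal L}p\Big)\|G^t\|^2.$$
The last bracket is nonnegative by (5). Average the branches with weights $p$ and $1-p$. The claim follows from $(1-p)(1+p)\le1$ and $1-p\ge\frac12$. $\square$

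### A.3 Proof of Corollary 1

The parameters give $1/\eta\le\lambda_1+2\mathcal K/\tau$. Let $t_0=\lceil4\Delta/(\eta\epsilon)\rceil$. We have $\Psi^0=f(0)$ and $\Psi^t\ge\inf f$. Telescoping bounds the mean of $\mathbb E\|\nabla f(X^t)\|^2$ over $0\le t<t_0$ by $4\Delta/(\eta t_0)\le\epsilon$.

Producing these iterates takes $n$ initial queries and $t_0-1$ iterations. Each iteration has expected cost at most $2np+2\tau=3\tau$. For the last claim, take $\tau=1$ and use $\lambda_1\le\mathcal K$. $\square$

## B Linearly Independent Data: Proof of Theorem 4.1

### B.1 Lemmas

**Lemma B.1.** *Let $\phi$ be $1$-smooth and fix $z,h$. Let $\xi\sim\mathrm{Exp}(1)$, $y=z-\xi h$, $g=\nabla\phi(y)$ and $z^+=y-g$. Then*
$$\mathbb E\big[2\langle h,g\rangle+\|g\|^2\big]\le2\big(\phi(z)-\mathbb E\phi(z^+)\big).$$

*Proof.* The function $\phi$ grows at most quadratically, so integration by parts gives the identity used in [14]:
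$$\mathbb E\phi(y)-\phi(z)=\int_0^\infty e^{-s}\frac{d}{ds}\phi(z-sh)\,ds=-\mathbb E\langle h,g\rangle.$$
Combine it with $\phi(z^+)\le\phi(y)-\frac12\|g\|^2$. $\square$

### B.2 Proof of Theorem 4.1

Let $\Delta_i=\phi_i(0)-\inf\phi_i$. By independence, the map $X\mapsto(X^\top a_i)_{i\le n}$ is onto. Hence $\hat X$ exists, and
$$\frac1n\sum_i\Delta_i=f(0)-\inf f\le\Delta.$$

By the definition of $h$,
$$\|S_i\|^2-\|S_{i-1}\|^2=L_i\big(2\langle h,g\rangle+\|g\|^2\big).$$
Condition on $S_{i-1}$, and imagine that step 2 runs for all $K_i$ repetitions. Sum Lemma B.1 over them. Since $J$ is uniform and independent of the steps,
$$\mathbb E\|S_i\|^2-\mathbb E\|S_{i-1}\|^2\le\frac{2L_i\Delta_i}{K_i}\le\frac{n\epsilon\Delta_i}{\Delta}.$$
Thus $\mathbb E\|S_n\|^2\le n^2\epsilon$, while $\nabla f(\hat X)=S_n/n$. The number of queries is at most $\sum_iK_i\le n+2\bar L\Delta/\epsilon$. $\square$

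## C The Hard Function

Both lower bounds use one construction. Chains built from products of smooth gates go back to [8], and [11] spreads each stage of such a chain over all components. Our construction also arranges that each term either is a known quadratic or depends on a single linear combination of the rows of $X$.

### C.1 Construction

Fix two smooth scalar functions with bounded first and second derivatives:

- $\Theta$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[\frac34,\infty)$.
- $\chi$ satisfies $|\chi|\le4$, $0\le\chi'\le1$, and $\chi(t)=t$ for $|t|\le3$.

Define the bump $B(x)=\Theta(1-4\|x\|^2)$ on $\mathbb R^D$. It equals $1$ if $\|x\|\le\frac14$, and it vanishes near any point with $\|x\|\ge\frac12$. Moreover,
$$\nabla B(x)=-\sigma(x)x,\qquad\sigma(x)\ge0,\qquad\sigma(x)\|x\|^2\le C.$$
Its gradient and Hessian are bounded independently of $D$.

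The parameters are integers $N,T,D\ge1$ and $k\ge2$, a number $\beta\in(0,1]$, and a map $j:[N]\to\{2,\dots,k\}$. We require the fibres of this map to have sizes
$$N_l:=|\{i:j(i)=l\}|\le\beta^2N.\tag{6}$$
Then $\rho:=\beta\sqrt N\ge1$. Put $\chi_\rho(t)=\rho\chi(t/\rho)$ and $b_i=\beta e_1+e_{j(i)}\in\mathbb R^k$.

The variable $X$ has $k$ rows. Its columns form blocks of width $D$, labelled by $s\in[T]$ and by $(s,i)\in[T]\times[N]$. Write $X_{l,s}$ and $X_{l,(s,i)}$ for the parts of row $l$, and set
$$x_s=X_{1,s},\qquad\tilde x_{si}=X_{1,s}+\beta^{-1}X_{j(i),s},\qquad w_{si}=\sqrt NX_{1,(s,i)},\qquad y_{si}=\sqrt NX_{j(i),(s,i)}.$$

The *keys* $u_s$ and $v_{si}$ are standard basis vectors of $\mathbb R^D$. Let $q_{si}=\langle v_{si},y_{si}+\beta w_{si}\rangle$, and define the gates
$$\theta_1=1,\qquad\theta_{s+1}=\Theta\Big(\frac1N\sum_iB(w_{si}-v_{si})\Big).$$
The hard function is $F=R+U+\frac1N\sum_iE_i$, where
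$$R=\frac12\sum_{s,l}\|X_{l,s}\|^2+\frac1{2N}\sum_{s,i}\Big(\|y_{si}\|^2+\|y_{si}-w_{si}\|^2+\beta\|w_{si}\|^2\Big),$$
$$U=-\sum_s\theta_s\big(4+\chi(\langle u_s,x_s\rangle)\big),\qquad E_i=-\sum_sB(\tilde x_{si}-u_s)\,\chi_\rho(q_{si}).$$

### C.2 Lemmas

**Lemma C.1.** *The quadratic $R$ is $C$-smooth, and $U$ is a $C$-smooth function of the first row of $X$. Each $E_i$ is a $(C\sqrt N/\beta)$-smooth function of $X^\top b_i$. Finally, $F(0)-\inf F\le9T$.*

*Proof.* The claim about $R$ is immediate. In $U$ and in $E_i$, different values of $s$ involve disjoint variables, so it suffices to consider one term.

As a function of the first row, $\frac1N\sum_iB(w_{si}-v_{si})$ has $N$ gradient blocks of norm at most $C/\sqrt N$. Its Hessian is block diagonal with blocks $\nabla^2B$. So its gradient and Hessian are bounded by $C$, and the claim about $U$ follows.

With $z=X^\top b_i$, a term of $E_i$ is
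$$-B(z_s/\beta-u_s)\,\chi_\rho\big(\sqrt N\langle v_{si},z_{(s,i)}\rangle\big).$$
Its two diagonal Hessian blocks have norms at most $C\rho/\beta^2$ and $CN/\rho$. Its mixed block has norm at most $C\sqrt N/\beta$. These three bounds coincide.

For the gap, note that $F(0)\le0$, $U\ge-8T$ and $|\chi_\rho(q_{si})|\le\|y_{si}\|+\beta\|w_{si}\|$. Also,
$$\tfrac12\|y\|^2-\|y\|+\beta\big(\tfrac12\|w\|^2-\|w\|\big)\ge-1.$$
Hence $F\ge-9T$. $\square$

**Lemma C.2.** *There is an absolute constant $c_0>0$ such that $\|\nabla F(X)\|\le c_0$ implies $\|x_T-u_T\|\le\frac1{32}$.*

*Proof.* We show that $\theta_s=1$ implies $\|x_s-u_s\|\le\frac1{32}$ and $\theta_{s+1}=1$. Since $\theta_1=1$, the lemma follows by induction. Fix $s$ and drop it from the notation.

**Step 1: the blocks $(s,i)$.** Put $\alpha_i=N\nabla_{y_i}F$, $\alpha_i'=N\nabla_{w_i}F$ and $r_i^2=\|\alpha_i\|^2+\|\alpha_i'\|^2$. The scaling of $y_i$ and $w_i$ gives
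$$\frac1N\sum_ir_i^2\le\|\nabla F\|^2\le c_0^2.$$
Let $t_i=B(\tilde x_i-u)\chi_\rho'(q_i)\in[0,1]$. Differentiation gives
$$\alpha_i=2y_i-w_i-t_iv_i,\qquad\alpha_i'=(1+\beta)w_i-y_i-\beta t_iv_i+\gamma_i(w_i-v_i).$$
The last term comes from $U$. Its coefficient satisfies $\gamma_i\ge0$, because $\Theta'$, $\sigma$ and $4+\chi$ are nonnegative. Eliminating $y_i$,
$$\alpha_i'+\tfrac12\alpha_i=(\beta+\tfrac12)(w_i-t_iv_i)+\gamma_i(w_i-v_i).$$
Therefore, for some $t_i'\in[t_i,1]$,
$$\|w_i-t_i'v_i\|\le3r_i,\qquad\Big\|y_i-\frac{t_i+t_i'}2v_i\Big\|\le2r_i,\qquad-5r_i\le q_i\le2+5r_i.\tag{7}$$

**Step 2: the block $s$.** Let $Y$ be this $k\times D$ block of $X$ minus $e_1u^\top$. Put $W=\|Y\|$ and $\nu=\langle u,x\rangle$. Note that $\tilde x_i-u=Y^\top b_i/\beta$. As $\theta_s=1$, the derivative of $F$ in the direction $Y$ equals
$$W^2+(1-\chi'(\nu))(\nu-1)+\frac1N\sum_i\chi_\rho(q_i)\,\sigma(\tilde x_i-u)\|\tilde x_i-u\|^2.$$

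The middle term is nonnegative for $\nu\ge-3$. For $\nu<-3$, it is at least $-(1-\nu)^2/4\ge-W^2/4$. By (7), $\chi_\rho(q_i)\ge-5r_i$, so the last term is at least $-Cc_0$. Hence
$$c_0W\ge\tfrac34W^2-Cc_0.$$
For small enough $c_0$, this forces $W\le\frac1{32}$.

**Step 3: the next gate.** By (6),
$$\frac1N\sum_i\|\tilde x_i-u\|^2\le2W^2.$$
So at most $N/32$ indices have $\|\tilde x_i-u\|>\frac14$. At most $144c_0^2N\le N/8$ indices have $r_i>\frac1{12}$.

For each remaining index, (7) gives $|q_i|\le3\le3\rho$, so $t_i=t_i'=1$. Then $\|w_i-v_i\|\le\frac14$ and $B(w_i-v_i)=1$. These indices number more than $3N/4$, so $\theta_{s+1}=1$. $\square$

Now take finitely many copies of $F$, possibly with different $N$ and $T$, and draw all keys independently and uniformly. A *chain query* names a copy, a point and an index $i$. It returns the values and gradients of $U$ and $E_i$. Note that $R$ does not involve the keys.

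**Lemma C.3.** *Fix a bound on the number of chain queries, and let $D$ be large enough in terms of this bound and the sizes of the copies. Consider any algorithm that obeys the bound and outputs one point per copy. With probability at least $\frac34$, every copy that received fewer than $(T-1)N/2$ queries has $\|\nabla F\|>c_0$ at its output.*

*Proof.* For bookkeeping, give each copy a level $\ell$ and a set of released keys. Initially $\ell=1$, and only $u_1$ is released. A query with index $i$ releases $v_{si}$ for all $s\le\ell$. After the answer, if $\ell<T$ and at least $N/2$ of the keys $v_{\ell1},\dots,v_{\ell N}$ are released, we release $u_{\ell+1}$ and increase $\ell$. Each increase takes at least $N/2$ queries at the current level.

Say that a query *hits* if $\|w_{si}-v_{si}\|<\frac12$ or $\|\tilde x_{si}-u_s\|<\frac12$ for some $(s,i)$, where the key in question was unreleased before the query. Say that an output hits if $u_T$ is unreleased and $\|x_T-u_T\|<\frac12$.

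Suppose a query does not hit. Then the following vanish near the query point:

- the terms of $E_i$ with $s>\ell$;
- the bumps $B(w_{si}-v_{si})$ of previously unreleased keys;
- the terms of $U$ with $s>\ell$, since fewer than $N/2$ bumps contribute to each of their gates.

Deleting all of these leaves the answer unchanged, and what remains depends only on released keys.

Consider the modified oracle that always answers after this deletion. Under it, the unreleased keys remain independent and uniform given the past. Distinct basis vectors are $\sqrt2$ apart, so each inequality defining a hit has probability at most $1/D$. For large $D$, a union bound makes the probability of any hit at most $\frac14$.

Without hits, the true and modified runs coincide. A copy with fewer than $(T-1)N/2$ queries then has $u_T$ unreleased, so its output satisfies $\|x_T-u_T\|\ge\frac12$. Lemma C.2 completes the proof. $\square$

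**Reduction to a fixed budget.** Let $Q$ have the property in Definition 2.1, and stop the algorithm if it tries to exceed $4Q$ queries. By Markov's inequality, it still outputs a point with $\|\nabla f\|^2\le4\epsilon$ with probability at least $\frac12$.

In the instances below, each loss query can be simulated by one chain query. We choose $D$ for the budget $4Q$. With positive probability, the output then satisfies $\|\nabla f\|^2\le4\epsilon$ and the conclusion of Lemma C.3 holds. We call such a run *good*.

## D Proof of Theorem 4.2

We give each distinct example its own output coordinates, a direct-sum device also used in [4, 9, 10].

For each distinct nonzero example $a$, let $N_a$ be its multiplicity, and put
$$\pi_a=\frac{\|a\|^2N_a^{3/2}}{nM}.$$
These weights sum to one. Take a copy $F_a$ with $N=N_a$, $k=2$, $\beta=1$ and a length $T_a$ chosen below. Flatten its argument into a vector $z_a$, placed in a separate set of output coordinates.

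By Lemma C.1, each $R+U+E_i$ is $C_1\sqrt{N_a}$-smooth for an absolute constant $C_1$. For a scale $\delta>0$, give the $i$th occurrence of $a$ the $1$-smooth loss
$$z\mapsto\frac{\delta^2}{C_1}(R+U+E_i)\Big(\frac{z_a}{\delta N_a^{1/4}}\Big).$$
Zero examples get the zero loss. Different copies use different columns of $X$, so
$$f(0)-\inf f\le\frac{9\delta^2}{C_1n}\sum_aN_aT_a,\qquad\|\nabla f\|^2=\frac{\delta^2M}{C_1^2n}\sum_a\pi_a\|\nabla F_a\|^2.$$

Choose
$$\delta^2=\frac{8C_1^2n\epsilon}{c_0^2M},\qquad Z=\frac{C_1n\Delta}{9\delta^2}=\frac{c_0^2}{72C_1}\cdot\frac{M\Delta}\epsilon,\qquad T_a=\Big\lfloor\frac{\pi_aZ}{N_a}\Big\rfloor.$$
If $T_a=0$, take $F_a=0$ and zero losses. The losses are admissible.

In a good run, $\sum_a\pi_a\|\nabla F_a\|^2\le c_0^2/2$. So the copies with $\|\nabla F_a\|\le c_0$ have total weight at least $\frac12$. Each of them received at least
$$(T_a-1)N_a/2\ge\pi_aZ/2-N_a$$
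queries. Summing gives $4Q\ge Z/4-n$. $\square$

## E Proof of Theorem 3.2

### E.1 Lemmas

**Lemma E.1.** *Let $\kappa=\max_{k\in[d]}\min\{n\lambda_k,\sqrt{n\lambda_1\Lambda_k}\}$. Then $\mathcal K\le2\kappa$.*

*Proof.* Taking $k=1$ shows $\kappa\ge\sqrt n\lambda_1$. So there is a largest $k\in[d]$ with $\sqrt{n\lambda_1\Lambda_k}\le\kappa$. If $k<d$, the definition of $\kappa$ at $k+1$ forces $n\lambda_{k+1}\le\kappa$. If $k=d$, then $\lambda_{k+1}=0$. Insert this $k$ in (4). $\square$

**Lemma E.2.** *One can write $R+U=\sum_l\varphi_l(X^\top b'_l)$ with at most $5k$ terms, where $\varphi_l$ is $\ell_l$-smooth and $\sum_l\ell_lb'_lb_l'^\top\preceq CI_k$. The vectors $b'_l$ and the numbers $\ell_l>0$ depend only on $k$.*

*Proof.* The function $R+U$ is a sum of $k$ functions of single rows, each $C$-smooth, minus the cross term
$$\Gamma=\sum_{s,i}\langle X_{1,(s,i)},X_{j(i),(s,i)}\rangle.$$
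For the functions of single rows, use $e_1,\dots,e_k$.

Let $P$ be a power of two with $k\le P<2k$. From a Hadamard matrix, take $\zeta_1,\dots,\zeta_P\in\{0\}\times\{\pm1\}^{k-1}$ with
$$\frac1P\sum_l\zeta_l\zeta_l^\top=I_k-e_1e_1^\top.$$
Polarization and this orthogonality give
$$\Gamma=\frac1{4P}\sum_{l=1}^P\sum_\pm\pm\sum_{s,i}(\zeta_l)_{j(i)}\,\Big\|\big(X^\top(e_1\pm\zeta_l)\big)_{(s,i)}\Big\|^2.$$
Each of these $2P$ terms is a $\frac1{2P}$-smooth function of $X^\top(e_1\pm\zeta_l)$. Moreover,
$$\frac1{2P}\sum_{l,\pm}(e_1\pm\zeta_l)(e_1\pm\zeta_l)^\top=I_k.\qquad\square$$

### E.2 Proof of Theorem 3.2

Rotating the examples does not change $\mathcal Q$, so assume $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $k$ attain $\kappa$, and put $N=\lceil n/2\rceil$ and $\Lambda'=\Lambda_k-\lambda_1$.

**Case 1.** Suppose $\Lambda'<2\lambda_1$. Then $\kappa\le\sqrt{3n}\,\lambda_1$. Take $N$ copies of $\sqrt{n\lambda_1/N}\,e_1$, one example $\sqrt{n\lambda_l}\,e_l$ for each $l\ge2$, and zeros for the rest. The covariance is $H$, and
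$$M\ge\sqrt N\lambda_1\ge\kappa/\sqrt6.$$
Theorem 4.2 and Lemma E.1 give the claim.

**Case 2.** Suppose $\Lambda'\ge2\lambda_1$. Put $\beta^2=2\lambda_1/\Lambda'\le1$. Choose the map $j$ with $N_l\le\lceil N\lambda_l/\Lambda'\rceil$ for $2\le l\le k$. This is possible because the ceilings sum to at least $N$. Since $\Lambda'\le k\lambda_1\le N\lambda_1$, we have $N_l\le2N\lambda_1/\Lambda'$, which is (6).

Let $r=\kappa/n$. The definition of $\kappa$ and the inequality $\Lambda_k\le\frac32\Lambda'$ give
$$r\le\lambda_k,\qquad r\sqrt N\le\sqrt{2\lambda_1\Lambda'}=\beta\Lambda'.\tag{8}$$

*Covariance of the terms.* We regard $\mathbb R^k$ as the first $k$ coordinates of $\mathbb R^d$. By Lemma C.1, $E_i/N$ is a $C/(\beta\sqrt N)$-smooth function of $X^\top b_i$. We have
$$\frac r{\beta\sqrt N}\sum_ib_ib_i^\top\preceq2r\beta\sqrt N\,e_1e_1^\top+\sum_{l=2}^k\frac{2rN_l}{\beta\sqrt N}\,e_le_l^\top\preceq4H.$$
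To see the second inequality, note that (8) gives $r\beta\sqrt N\le\beta^2\Lambda'=2\lambda_1$. Together with $\beta\sqrt N\ge1$, it also gives
$$\frac{rN_l}{\beta\sqrt N}\le\frac{r\sqrt N}{\beta\Lambda'}\lambda_l+r\le2\lambda_l.$$

Now add the terms from Lemma E.2, using $rI_k\preceq H$. We obtain a representation $F=\sum_l\varphi_l(X^\top b'_l)$ with at most $N+5k$ terms, where $\varphi_l$ is $\ell_l$-smooth and
$$\sum_l\ell_lb'_lb_l'^\top\preceq\frac{C_2}rH$$
for an absolute constant $C_2$.

*The dataset and the losses.* For a scale $\delta>0$, define
$$t_l^2=\frac{nr\ell_l}{C_2},\qquad a_l=t_lb'_l,\qquad\phi_l(z)=\frac{t_l^2\delta^2}{\ell_l}\,\varphi_l\Big(\frac z{t_l\delta}\Big).$$
Each $\phi_l$ is $1$-smooth, and $\frac1n\sum_la_la_l^\top\preceq H$. Add at most $d$ examples with zero loss to make the covariance exactly $H$. This uses at most $\lceil n/2\rceil+6d\le n$ examples. Let the remaining examples and losses be zero. The dataset depends only on $H$ and $n$.

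*Counting queries.* With $X'$ denoting the first $k$ rows of $X$,
$$f(X)=\frac{r\delta^2}{C_2}F(X'/\delta),\qquad\|\nabla f(X)\|=\frac{r\delta}{C_2}\|\nabla F(X'/\delta)\|.$$
Choose
$$\delta=\frac{2C_2\sqrt\epsilon}{c_0r},\qquad T=\Big\lfloor\frac{C_2\Delta}{9r\delta^2}\Big\rfloor=\Big\lfloor\frac{c_0^2\,r\Delta}{36C_2\,\epsilon}\Big\rfloor.$$
If $T\ge1$, the losses are admissible by Lemma C.1, and a good run has $\|\nabla F\|\le c_0$. Lemma C.3 then gives $4Q\ge(T-1)N/2$, an inequality that is trivial when $T=0$. Hence
$$4Q\ge\frac{c_0^2}{72C_2}\cdot\frac{Nr\Delta}\epsilon-N.$$
Finally, $Nr\ge\kappa/2\ge\mathcal K/4$ by Lemma E.1. $\square$

## F Proof of Corollary 2

Cauchy–Schwarz in each feature gives
$$\Big\|\sum_ih_ia_i\Big\|^2\le\omega\sum_ih_i^2L_i\le\omega L\|h\|^2\qquad\text{for all }h\in\mathbb R^n.$$
So $n\lambda_1\le\omega L$, and $\mathcal K\le\sqrt{n\lambda_1\bar L}\le\sqrt\omega L$. Corollary 1 gives the upper bound.

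For the lower bound, take $\omega$ copies of $\sqrt L\,e_l$ for each $l\le\lfloor n/\omega\rfloor$, and zeros for the rest. At least half of the examples are nonzero, so $M\ge\sqrt\omega L/2$. Apply Theorem 4.2. $\square$
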